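# Syntax Independence and Relaxation in Belief Revision: A Doubly Exponential Lower Bound for Non-Trivial Axiom-by-Axiom Revision of ELU and ALC TBoxes

Claude

*Autonomous unpublished manuscript*

## Abstract

Revision by relaxation restores consistency by weakening the sentences of a knowledge base one at a time. Aiguier, Atif, Bloch and Hudelot proved the AGM postulates for their operators of this kind, leaving out independence of the syntax of the old base. We study the cost of adding this postulate.

The main result concerns TBoxes in $\mathcal{ELU}$ and $\mathcal{ALC}$, with infinitely many concept and role names and no universal role. Consider a syntax-independent operator that preserves consistency and derives each output axiom from the new information and boundedly many old axioms. If it retains anything of the old TBox in even one conflict, then its output has at least doubly exponential size in the worst case. In $\mathcal{ALC}$ this is tight up to the constant in the top exponent. If such an operator is based on a relaxation, it must discard the whole TBox in every conflict.

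By contrast, $\mathcal{EL}$ TBoxes admit a non-trivial polynomial-time operator that only deletes axioms and satisfies all the postulates. We also characterize the syntax-independent AGM operators obtainable by relaxation over a finite propositional signature.

## 1 Introduction

Belief revision incorporates new information into a knowledge base that may contradict it. Two requirements are commonly placed on this operation. The first comes from the AGM theory [2, 11]: the meaning of the result should depend only on the meaning of the inputs. The second comes from ontology engineering: the result should consist of the old axioms, weakened where necessary, so that their authors can still recognize them.

Aiguier, Atif, Bloch and Hudelot [1] formalized the second requirement in arbitrary satisfaction systems. A *relaxation* weakens a sentence step by step until it becomes a tautology, and revision relaxes each old sentence a suitable number of times. Their Theorem 3 establishes the AGM postulates with independence of the syntax of the *new* information only. In their Remark 1, they suggest on the basis of an example that full syntax independence rarely holds for structure-preserving operators. This leaves open whether better relaxations, or more liberal ways of weakening axioms, could achieve it.

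We answer this question for the propositional, first-order and description logics considered in [1]. Call an operator *local* if each sentence of its output follows from the new information and a bounded number of old sentences. The choice of these sentences may depend on the whole input, and need not be computable. Call an operator *trivial* if, in every conflict, its result is equivalent to the new information alone.

The following results concern syntax-independent operators that preserve consistency. In description logics (DLs), the old base is a TBox, there are infinitely many names, and there is no universal role.

- In $\mathcal{ELU}$ and $\mathcal{ALC}$, **every** non-trivial local operator has outputs of doubly exponential size (Theorem 3). No complexity assumption is needed. In $\mathcal{ALC}$ there is a matching upper bound (Theorem 4).
- In the same two logics, every operator based on a relaxation is trivial (Corollary 1).
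- In $\mathcal{EL}$, deleting axioms suffices to obtain a non-trivial operator that satisfies all the postulates and runs in polynomial time (Theorem 2).
- In propositional and first-order logic, an operator based on a relaxation gives results that are linearly ordered by entailment on all the bases in conflict with a given input. For AGM operators over a finite propositional signature, the converse also holds (Theorem 1).

Section 2 fixes the notation. Section 3 presents the postulates and the classes of operators, and treats propositional and first-order logic. Section 4 treats the description logics in order of expressivity. Section 5 discusses related work.

## 2 Satisfaction systems

### 2.1 Definition and examples

A **satisfaction system** $(Sen,Mod,\models)$ consists of a set of sentences, a class of models and a satisfaction relation between them. We use propositional logic (**PL**), first-order logic (**FOL**) and three description logics.

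As in [1], $\mathcal{EL}$ concepts are built from concept names, $\top$ and $\bot$ by $\sqcap$ and $\exists r$. The logic $\mathcal{ELU}$ adds $\sqcup$, and $\mathcal{ALC}$ further adds $\neg$ and $\forall r$. Sentences are inclusions $C\sqsubseteq D$ and assertions $a:C$ and $(a,b):r$. They have the usual semantics over non-empty domains. A **TBox** is a finite set of inclusions.

The sets of concept names and role names are countably infinite. The universal role, which [1] introduces to relax role assertions, is not available.

### 2.2 Knowledge bases

Knowledge bases are finite sets of sentences. We write $T\equiv U$ when $Mod(T)=Mod(U)$. In the logics above, a base is consistent exactly when it has a model. Two consistent bases are **in conflict** if their union is inconsistent.

The size $|T|$ of a DL base is the total number of nodes in the syntax trees of its concepts. Its role depth is the greatest nesting of quantifiers in them.

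## 3 Syntax independence in satisfaction systems

### 3.1 AGM postulates

An operator maps an old base $T$ and new information $T'$ to a base $T\circ T'$. The old base is always consistent. If $T'$ is inconsistent we set $T\circ T'=T'$, and we do not mention this case again. The postulates of [1] are:

- **(G1)** If $T'$ is consistent, so is $T\circ T'$.
- **(G2)** $T\circ T'\models T'$.
- **(G3)** If $T\cup T'$ is consistent, then $T\circ T'=T\cup T'$.
- **(G4)** If $T'_1\equiv T'_2$, then $T\circ T'_1\equiv T\circ T'_2$.
- **(G5)** $(T\circ T')\cup T''\models T\circ(T'\cup T'')$.
- **(G6)** If $(T\circ T')\cup T''$ is consistent, then $T\circ(T'\cup T'')\models(T\circ T')\cup T''$.

**Syntax independence** is the following strengthening of (G4):

- **(G′4)** If $T_1\equiv T_2$ and $T'_1\equiv T'_2$, then $T_1\circ T'_1\equiv T_2\circ T'_2$.

Our DL constructions use Nebel's linear base revision [15]. Given a sequence $U_1,\dots,U_q$ of bases, put $S_0=\emptyset$. At step $i$, *accept* $U_i$ and put $S_i=S_{i-1}\cup U_i$ if this set is consistent with $T'$. Otherwise put $S_i=S_{i-1}$. We call $S_q$ the **selection** for $T'$.

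**Lemma 1.** *Associate with each $T$ a finite sequence of bases whose union is equivalent to $T$. Suppose that $T\circ T'\equiv S_q\cup T'$ for all $T'$, and that $T\circ T'=T\cup T'$ when there is no conflict. Then $\circ$ satisfies (G1)–(G6).*

*Proof.* (G1)–(G4) are immediate. If $S_q\cup T'\cup T''$ is inconsistent, (G5) and (G6) hold trivially. Otherwise, by induction on $i$, the run for $T'\cup T''$ makes the same decisions as the run for $T'$. Both postulates follow. ∎

### 3.2 Relaxations and local operators

**Definition 1 (Relaxation [1]).** A **relaxation** is a map $\rho:Sen\to Sen$ such that, for every $\varphi$, we have $\varphi\models\rho(\varphi)$ and some iterate $\rho^e(\varphi)$ is a tautology. We say that an operator is **based on $\rho$** if, for all $T$ and $T'$, there are integers $e_\varphi\ge0$ with
$$T\circ T'=\{\rho^{e_\varphi}(\varphi)\mid\varphi\in T\}\cup T'.$$

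Definition 7 of [1] also imposes minimality and monotonicity conditions on the exponents. Our negative results do not need these conditions, and our constructions are not claimed to satisfy them.

We write $\rho_\top$ for the relaxation that sends every sentence to a fixed tautology. Operators based on it only delete sentences.

**Definition 2 (Local and trivial operators).** An operator is **$k$-local** if $T'\subseteq T\circ T'$ and every sentence of $T\circ T'$ follows from $T'$ together with at most $k$ sentences of $T$. It is **trivial** if $T\circ T'\equiv T'$ in every conflict.

Every operator based on a relaxation is 1-local. A local operator is much freer: it may replace a sentence by many consequences, and choose them differently for each input.

### 3.3 Application to PL and FOL

When sentences are closed under the Boolean connectives, locality is cheap. To obtain a result $\theta$ that entails $T'$ in a conflict, replace each $\varphi\in T$ by $\varphi\vee\theta$. Relaxations are more constrained.

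**Theorem 1.**

1. *In **PL** or **FOL**, let $\circ$ be based on a relaxation and satisfy (G′4). For each $T'$, the classes $Mod(T\circ T')$, with $T$ in conflict with $T'$, form a finite chain under inclusion.*
2. *In **PL** over a finite signature, every operator with this chain property that satisfies (G1)–(G6) and (G′4) is, up to equivalence of results, based on a relaxation.*

*Proof.* (1) Let $\tau$ and $\chi$ be the conjunctions of $T$ and $T'$. In a conflict, $\tau\models\neg\chi$, so $T\equiv\{\neg\chi,\ \tau\vee\chi\}$. Every relaxation of $\tau\vee\chi$ follows from $T'$. By (G′4), $T\circ T'\equiv T'\cup\{\rho^e(\neg\chi)\}$ for some $e$. As $e$ varies, these bases define a finite chain.

(2) Identify sentences and bases with their sets of models. By the representation theorem of [11], each $A\ne\emptyset$ has a total preorder $\preceq_A$ whose least elements form $A$, such that $A\circ X=Min(X,\preceq_A)$ for all $X$.

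Put $\rho(\emptyset)=\rho(Mod)=Mod$. For any other $B$, obtain $\rho(B)$ by adding to $B$ the least member of the chain
$$\{A\circ(Mod\setminus B)\mid\emptyset\ne A\subseteq B\}.$$
By (G1) and (G2), $\rho(B)\supsetneq B$. Hence $\rho$ is a relaxation.

We claim that if $\emptyset\ne A\subseteq B$ and $S$ is downward closed for $\preceq_A$, then $B\cup S$ is an iterate of $\rho$ on $B$. This is clear if $S\subseteq B$. Otherwise $A\circ(Mod\setminus B)\subseteq S$, so $B\subsetneq\rho(B)\subseteq B\cup S$. The claim follows by induction on $|S\setminus B|$.

Now let $A=Mod(T)$, and let $S$ be the $\preceq_A$-downward closure of $Mod(T\circ T')$. Relax each $\varphi\in T$ to $Mod(\varphi)\cup S$. These sets intersect in $A\cup S=S$, and $S\cap Mod(T')=Mod(T\circ T')$. ∎

**Example 1.** Revise $\{p,q\}$ and $\{p,\neg q\}$ by $\{\neg p\}$. Under (G1) and (G′4), no operator based on a relaxation can keep $q$ in the first case and $\neg q$ in the second. On the other hand, part (2) covers any operator that resolves conflicts by minimizing one fixed total preorder, whatever the old base.

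## 4 Syntax-independent revision in DL

Throughout this section, old bases are consistent TBoxes. New information may contain both inclusions and assertions.

### 4.1 A polynomial-time operator in $\mathcal{EL}$

We delete axioms in groups whose meaning does not depend on how the TBox is written.

**Definition 3 (Modules).** Let $\sigma_T(C)$ be the set of concept and role names that are non-empty in every model of $T$ in which $C$ is non-empty. For a finite set $\Sigma$ of names, the **module** $T_\Sigma$ is
$$\{C\sqsubseteq D\in T\mid\sigma_T(C)\subseteq\Sigma\}.$$

If $C$ is satisfiable with respect to $T$, then $\sigma_T(C)$ contains only names occurring in $T$ or $C$. Otherwise it contains all names, and is infinite.

**Lemma 2.** *If $T\equiv U$ are $\mathcal{EL}$ TBoxes, then $T_\Sigma\equiv U_\Sigma$ for every finite $\Sigma$.*

*Proof.* Clearly $\sigma_T=\sigma_U$. Let $C\sqsubseteq D\in U_\Sigma$. By symmetry, it suffices to show $T_\Sigma\models C\sqsubseteq D$. Since $\sigma_T(C)$ is finite, $C$ is satisfiable with respect to $T$, and so does not contain $\bot$.

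View a $\bot$-free concept $E$ as a finite labelled tree, and thus as an interpretation. An element satisfies $E$ exactly when it is the image of the root under a homomorphism from this tree. Homomorphisms preserve $\mathcal{EL}$ concepts.

Start with $E_0=C$. To obtain $E_{j+1}$, choose an axiom $C'\sqsubseteq D'\in T$ and a node of $E_j$ satisfying $C'$, and conjoin $D'$ at that node. We show by induction that $T_\Sigma\models C\sqsubseteq E_j$.

Suppose this holds for $j$. In every model of $T$ where $C$ is non-empty, $C'$ and $D'$ are then non-empty too. Hence $D'$ is $\bot$-free, and $\sigma_T(C')\subseteq\sigma_T(C)\subseteq\Sigma$. The chosen axiom therefore belongs to $T_\Sigma$, which gives the claim for $j+1$.

Make the choices so that every applicable pair of an axiom and a node is eventually treated. The union of the trees is then a model of $T$ whose root satisfies $C$, and hence $D$. The root already satisfies $D$ in some $E_j$. Thus $E_j\sqsubseteq D$ is valid, and $T_\Sigma\models C\sqsubseteq D$. ∎

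**Theorem 2.** *In $\mathcal{EL}$ there is a non-trivial polynomial-time operator based on $\rho_\top$ that satisfies (G1)–(G6) and (G′4). In a conflict, it keeps a union of modules that is maximal among those consistent with $T'$.*

*Proof.* Order the finite sets of names by cardinality, breaking ties lexicographically. Call the finite sets $\sigma_T(C)$, for $C\sqsubseteq D\in T$, the *labels* of $T$. Form the sequence of the modules $T_\Sigma$, with $\Sigma$ running through the labels in increasing order, and append $T$ itself. The operator keeps the selection and deletes the other axioms. Lemma 1 gives (G1)–(G6).

Every module $T_\Sigma$ is the union of the $T_\Lambda$ with $\Lambda\subseteq\Sigma$ a label. If $T_\Sigma$ is consistent with $T'$ and the selection together, then all these $T_\Lambda$ were accepted. This proves maximality.

For the same reason, inserting $T_\Sigma$ at its place in the order, for a non-label $\Sigma$, does not change the selection. Indeed, it is a union of earlier members of the sequence. It adds nothing if they were all accepted, and it is rejected if one of them was rejected. Given $T\equiv U$, we may therefore run both selections over the labels of $T$ and $U$ together. By Lemma 2, the two runs are equivalent at every step. With (G4), this gives (G′4).

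Consistency in $\mathcal{EL}$, including $\bot$ and assertions, is decidable in polynomial time [3]. A concept name $A$ belongs to $\sigma_T(C)$ exactly when $T\cup\{A\sqsubseteq\bot,\ a:C\}$ is inconsistent. For a role name $r$, use $\exists r.\top\sqsubseteq\bot$ instead. The labels and the selection can thus be computed in polynomial time. Example 2 shows that the operator is non-trivial. ∎

**Example 2.** Adapting an example of [1], let
$$T=\{\mathit{Tweety}\sqsubseteq\mathit{Bird},\ \mathit{Bird}\sqsubseteq\mathit{Flies}\},\qquad T'=\{a:\mathit{Tweety},\ \mathit{Tweety}\sqcap\mathit{Flies}\sqsubseteq\bot\}.$$
The module with label $\{\mathit{Bird},\mathit{Flies}\}$ is accepted and the other is rejected. The result is equivalent to $T'\cup\{\mathit{Bird}\sqsubseteq\mathit{Flies}\}$, however $T$ is written.

On a natural class of inputs, no syntax-independent deletion can keep more. An **acyclic primitive terminology** is a TBox $\{A\sqsubseteq D_A\mid A\in\mathcal A\}$, where $\mathcal A$ is a set of concept names, each $D_A$ is $\bot$-free and not equivalent to $\top$, and the relation "$B$ occurs in $D_A$" is acyclic.

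**Proposition 1.** *Let $T$ be such a terminology in $\mathcal{EL}$. Suppose that the inclusions of $T'$ hold whenever all names not occurring in $T$ are empty. If $\circ$ is based on $\rho_\top$ and satisfies (G1) and (G′4), then the set $S$ of axioms of $T$ that it keeps is a union of modules.*

*Proof.* Let $\tilde T\equiv T$ use the same names, and let $\tilde S$ be the set kept from $\tilde T$. We first show $S\equiv\tilde S$. Take a model of $S$, make the names outside $T$ empty, and form its disjoint union with a model of $S\cup T'$, interpreting individuals in the latter. The union satisfies $S\cup T'$, hence $\tilde S$ by (G′4). So the original model satisfies $\tilde S$. The converse is symmetric.

Suppose now that $A\sqsubseteq D_A\in S$, that $B\in\mathcal A$ occurs in $D_A$, and that $B\sqsubseteq D_B\notin S$. Let $r_1,\dots,r_j$ be the roles above this occurrence, with $j\ge0$. Put $\pi(E)=\exists r_1.\cdots\exists r_j.E$ and $F=\pi(B\sqcap D_B)$. We form two TBoxes equivalent to $T$ by replacing the axiom of $A$:

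- in $T^1$, by $A\sqsubseteq D_A\sqcap F$;
- in $T^2$, by $A\sqsubseteq\pi(B)$ and $A\sqcap F\sqsubseteq D_A$.

The sets $S^1$ and $S^2$ kept from them are equivalent to $S$.

The one-element interpretation in which only $A$ is non-empty violates $S$. It violates no axiom of $T^1$ except the new one, which therefore belongs to $S^1$. Hence $S\models A\sqsubseteq F$. The one-element interpretation in which only $B$ is non-empty satisfies $S$ and violates $B\sqsubseteq D_B$. Hence $B\sqsubseteq D_B\notin S^2$.

Consider a path with roles $r_1,\dots,r_j$, with $A$ at its first element, $B$ at its last, and no other names. By acyclicity, $D_B$ fails at the last element, so $F$ fails at the first. The path satisfies all of $T^2$ except $B\sqsubseteq D_B$. It thus satisfies $S^2$ and violates $A\sqsubseteq F$, a contradiction.

So, with the axiom of $A$, the set $S$ contains the axioms of all names reachable from $A$ by the occurrence relation. Every concept name in $\sigma_T(A)$ is reachable. Indeed, a single element with all role loops and exactly the reachable concept names, including $A$, is a model of $T$. It follows that $S$ is the union of the modules $T_{\sigma_T(A)}$ with $A\sqsubseteq D_A\in S$. ∎

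### 4.2 A lower bound in $\mathcal{ELU}$ and $\mathcal{ALC}$

With disjunction, a TBox can be rewritten so that each of its axioms is enforced only through another one, at the end of a very long path.

**Theorem 3.** *In $\mathcal{ELU}$ or $\mathcal{ALC}$, let $k\ge1$ and let $\circ$ be a $k$-local operator satisfying (G1) and (G′4). Suppose that $T$ and $T'$ are in conflict and that $T\circ T'\not\equiv T'$. Then there are TBoxes $T_n\equiv T$ $(n\ge1)$ in the same logic, of size $O(n)$, such that*
$$|T_n\circ T'|\ \ge\ 2^{2^n-1}$$
*and $T_n\circ T'$ has role depth at least $2^n-1$. The constant in $O(n)$ depends only on $T$ and $k$.*

For instance, the theorem applies as soon as $\circ$ keeps $B\sqsubseteq\bot$ when $\{A\sqsubseteq\bot,\ B\sqsubseteq\bot\}$ is revised by $\{a:A\}$. All the bases $T_n\circ T'$ are equivalent to one fixed base, so their size is due to locality alone.

*Proof.* Put $R=T\circ T'$. By (G1), $R$ has a model $\mathcal M$. As $\mathcal M\models T'$, it violates some inclusion $C\sqsubseteq D\in T$. Fix $u\in C^{\mathcal M}\setminus D^{\mathcal M}$. Since $T'\subseteq R$ and $R\not\equiv T'$, there is also a model $\mathcal N$ of $T'$ that violates $R$.

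**Step 1: the TBoxes $T_n$.** Choose *auxiliary* names occurring in neither $T$ nor $R$: roles $s_1,s_2$, concept names $P_0,\dots,P_k$, and concept names $X_j,\overline X_j,G_j,H_j$ for $j\ge1$. Put $G_0=\bot$. We abbreviate
$$\exists s.E:=\exists s_1.E\sqcup\exists s_2.E,\qquad [E\sqsubseteq F]:=(C\sqcap E\sqsubseteq D\sqcup F).$$
Call an element *bad* if it satisfies $C$ but not $D$. Then $[E\sqsubseteq F]$ says that $E\sqsubseteq F$ holds at all bad elements.

The TBox $T_n$ consists of the following inclusions, for all $C'\sqsubseteq D'\in T$, $1\le j\le n$ and $0\le i\le k$:

- (a) $C'\sqsubseteq D'\sqcup\exists s.C$ and $C'\sqcap\exists s.D\sqsubseteq D'$;
- (b) $[\top\sqsubseteq X_j\sqcup\overline X_j]$;
- (c) $[\top\sqsubseteq G_n\sqcup P_0\sqcup\dots\sqcup P_k]$ and $[G_j\sqsubseteq H_j\sqcup G_{j-1}]$;
- (d) $[G_j\sqcap X_j\sqcap\exists s.\overline X_j\sqsubseteq\bot]$, $\ [H_j\sqcap X_j\sqsubseteq\bot]$ and $[H_j\sqcap\exists s.\overline X_j\sqsubseteq\bot]$;
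- (e) $\varphi_i:=[P_i\sqsubseteq\bot]$.

Its size is $O(n)$, and only $\mathcal{ELU}$ constructors have been added.

**Step 2: $T_n\equiv T$.** Every axiom of $T_n$ is a consequence of an axiom of $T$.

Conversely, consider a model of $T_n$. By (a), an element that violates an axiom of $T$ has an $s_1$- or $s_2$-successor in $C$, and none in $D$. So it has a bad successor along one of these roles. It therefore suffices to show that there are no bad elements.

Give each element $p$ the value $\mathrm{val}(p)=\sum 2^{j-1}$, where the sum is over the $j\le n$ such that $p$ satisfies $X_j$. Let $p$ be bad. It violates $C\sqsubseteq D$, so it has a bad $s_1$- or $s_2$-successor $p'$.

By (e), $p$ satisfies no $P_i$. By (c), there is then an $h$ such that $p$ satisfies $H_h$ and all $G_j$ with $h\le j\le n$. By (d) at $p$ and (b) at $p'$:

- $p$ does not satisfy $X_h$, but $p'$ does;
- for $j>h$, if $p$ satisfies $X_j$ then so does $p'$.

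Hence $\mathrm{val}(p')>\mathrm{val}(p)$. Values are bounded, so no bad element exists.

**Step 3: a family of interpretations.** Put $m=2^n-1$. For an interpretation $\mathcal J$, a word $w\in\{1,2\}^m$ and an index $0\le i\le k$, define $\mathcal I(\mathcal J,w,i)$ as follows.

- The domain is the disjoint union of *layers* $0,\dots,m$. Layer $0$ is a copy of $\mathcal J$, and the others are copies of $\mathcal M$. Let $u_\ell$ be the copy of $u$ in layer $\ell\ge1$.
- Non-auxiliary names are interpreted within each layer as in the original. Individuals are interpreted in layer $0$, as in $\mathcal J$.
- Each element has exactly one outgoing auxiliary edge. From layer $\ell<m$, it is an $s_{w_{\ell+1}}$-edge to $u_{\ell+1}$. From layer $m$, it is an $s_1$-edge to $u_m$.
- For $j\le n$, the name $X_j$ holds throughout layer $\ell$ if the bit of $\ell$ of weight $2^{j-1}$ is $1$. Otherwise $\overline X_j$ holds there.
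- For $\ell<m$, let $2^{h-1}$ be the weight of the lowest zero bit of $\ell$. Then $H_h$ and $G_h,\dots,G_n$ hold throughout layer $\ell$.
- $P_i$ holds throughout layer $m$. Auxiliary concept names hold nowhere else.

A concept without auxiliary names is evaluated in each layer as in the original. Therefore
$$\mathcal I(\mathcal N,w,i)\models T',\qquad \mathcal I(\mathcal N,w,i)\not\models R,\qquad \mathcal I(\mathcal M,w,i)\models R.\tag{1}$$

Moreover,
$$\mathcal I(\mathcal N,w,i)\models T_n\setminus\{\varphi_i\}.\tag{2}$$
Indeed, (a) holds because the unique auxiliary successor of every element is bad. The axioms (b) and (c) hold by construction. The axioms (d) hold because passing from $\ell$ to $\ell+1$ sets the lowest zero bit and preserves the higher bits; on layer $m$ they are vacuous. Finally, $P_{i'}$ is empty for $i'\ne i$.

**Step 4: distinguishing concepts must spell $w$.** The *word* of a node in the syntax tree of a concept is the sequence of the indices $b$ of the quantifiers $\exists s_b$ and $\forall s_b$ strictly above it, read from the root.

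Fix $w$ and $i$. The interpretations $\mathcal I(\mathcal N,w,0)$ and $\mathcal I(\mathcal N,w,i)$ have the same domain and edges, and can differ only in concept names on layer $m$. Say that a concept *distinguishes* an element if the element satisfies it in exactly one of them.

*Claim.* If $E$ distinguishes an element $p$ of layer $\ell$, then some node of $E$ has the word $w_{\ell+1}\cdots w_m$.

We use induction on $E$. If $\ell=m$, take the root. If $\ell<m$, then $E$ is not a concept name, $\top$ or $\bot$. If $E$ is a Boolean combination, one of its immediate subconcepts distinguishes $p$, and the induction hypothesis applies.

If $E$ is $\exists r.E'$ or $\forall r.E'$, then $E'$ distinguishes an $r$-successor $p'$ of $p$. Either $r$ is non-auxiliary and $p'$ lies in layer $\ell$, or $r=s_{w_{\ell+1}}$ and $p'$ lies in layer $\ell+1$. In both cases, the induction hypothesis for $E'$ and $p'$ gives the required node. This proves the claim.

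**Step 5: every word occurs in the result.** Put $R_n=T_n\circ T'$. By Step 2 and (G′4), $R_n\equiv R$. Fix $w\in\{1,2\}^m$. By (1), some sentence $\alpha\in R_n$ is false in $\mathcal I(\mathcal N,w,0)$.

By locality, $\alpha$ follows from $T'$ and at most $k$ axioms of $T_n$. These omit one of $\varphi_0,\dots,\varphi_k$, say $\varphi_i$. By (1) and (2), $\alpha$ is true in $\mathcal I(\mathcal N,w,i)$. In particular, $\alpha$ is not a role assertion. Two cases remain.

- If $\alpha$ is $a:E$, then $E$ distinguishes the element named $a$, which lies in layer $0$.
- If $\alpha$ is $E\sqsubseteq F$, let $p$ violate it in $\mathcal I(\mathcal N,w,0)$. No edge enters layer $0$ from another layer. So an element outside layer $0$ satisfies the same concepts as it does in $\mathcal I(\mathcal M,w,0)$, which is a model of $\alpha$ by (1). Hence $p$ lies in layer $0$, and $E$ or $F$ distinguishes it.

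By the claim, some node of a concept in $\alpha$ has the word $w$. In particular, $\alpha$ has role depth at least $m$. Each node has only one word and $w$ was arbitrary, so $|R_n|\ge2^m$. ∎

**Corollary 1.** *In $\mathcal{ELU}$ and in $\mathcal{ALC}$, every operator that is based on a relaxation and satisfies (G1) and (G′4) is trivial.*

*Proof.* Suppose not, and apply the construction above with $k=1$. By (1), the sentence $\alpha$ of Step 5 is not in $T'$. It is therefore $\rho^e(\psi)$ for some $\psi\in T_n$. Since $\alpha$ is false in $\mathcal I(\mathcal N,w,0)$, so is $\psi$, and (2) gives $\psi=\varphi_0$.

The axiom $\varphi_0$ does not depend on $n$. It thus has non-tautological iterates of role depth at least $2^n-1$ for every $n$. But only finitely many of its iterates are non-tautological. ∎

**Remark 1.** Corollary 1 needs a supply of unused names. Consider $\mathcal{ALC}$ with a single role $r$. For $\varphi=(C\sqsubseteq D)$, put $\varphi^0=(C\sqcap\forall r.\bot\sqsubseteq D)$. Define a relaxation by $\rho(\varphi)=\varphi^0$ if $\varphi^0\not\equiv\varphi$, sending all other sentences to a tautology.

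The TBox $T^0=\{\varphi^0\mid\varphi\in T\}$ says that every element without successors is, on its own, a model of $T$. Its meaning thus depends only on $Mod(T)$. Lemma 1, applied to the sequence $T^0,T$, gives a syntax-independent operator based on $\rho$. It is non-trivial on $T=\{A\sqsubseteq\bot\}$ and $T'=\{a:A\}$.

### 4.3 A matching upper bound in $\mathcal{ALC}$

**Theorem 4.** *Let $T$ and $U$ be $\mathcal{ALC}$ TBoxes, with $T$ consistent and $T\models U$. Each $\varphi\in T$ can be replaced by one inclusion that it entails, so that the resulting TBox is equivalent to $U$ and has size at most $2^{2^{O(|T|+|U|)}}$.*

*Consequently, $\mathcal{ALC}$ has a non-trivial 1-local operator that satisfies (G1)–(G6) and (G′4), with $|T\circ T'|\le|T'|+2^{2^{O(|T|)}}$.*

*Proof.* Treat $\forall r$ as an abbreviation of $\neg\exists r.\neg$. For $\varphi=(C\sqsubseteq D)$, put $t_\varphi=\neg C\sqcup D$. Let $t$ and $\theta$ be the conjunctions of these concepts over $T$ and $U$, respectively. For a concept $E$, put $E^{[0]}=E$. Let $E^{[j+1]}$ be the conjunction of $E$ and all $\forall r.E^{[j]}$ with $r$ occurring in $T\cup U$.

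We first show, by type elimination, that $t^{[d]}\sqsubseteq\theta$ is valid for some $d\le2^{O(|T|+|U|)}$. Let $\Gamma$ be the set of subconcepts of $t$ and $\theta$. The *type* of an element is the set of members of $\Gamma$ that it satisfies. Let $\Theta_j$ be the set of types of elements satisfying $t^{[j]}$, over all interpretations. These sets are non-empty and decreasing, so $\Theta_d=\Theta_{d+1}$ for some $d\le2^{|\Gamma|}$.

Define an interpretation on $\Theta_d$. A concept name holds at the types that contain it. There is an $r$-edge from $\tau$ to $\tau'$ when, for all $\exists r.E\in\Gamma$, the condition $E\in\tau'$ implies $\exists r.E\in\tau$.

By induction on $E\in\Gamma$, a type satisfies $E$ exactly when it contains $E$. The only case needing an argument is to find a witness for $\exists r.E\in\tau$. As $\tau\in\Theta_{d+1}$, it is the type of an element satisfying $t^{[d+1]}$. This element has an $r$-successor satisfying $E\sqcap t^{[d]}$, whose type is the required witness.

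The interpretation is thus a model of $T$, and hence of $U$. So every type in $\Theta_d$ contains $\theta$, which means that $t^{[d]}\sqsubseteq\theta$ is valid.

Now replace each $\varphi\in T$ by its consequence
$$\top\sqsubseteq\theta\sqcup t_\varphi^{[d]}.$$
The operation $E\mapsto E^{[d]}$ commutes with conjunction. These inclusions are therefore together equivalent to $\top\sqsubseteq\theta\sqcup t^{[d]}$, and so to $U$. Their total size is $(|T|+|U|)^{O(d+1)}$, as required.

For the operator, fix in each equivalence class of consistent TBoxes a representative of least size, with an enumeration of its axioms. As a single exception, let $\{A\sqsubseteq\bot,\ B\sqsubseteq\bot\}$ represent its own class. Apply Lemma 1 to the enumerated axioms of the representative of $T$. The selection $U$ depends only on $Mod(T)$ and $Mod(T')$, and $|U|=O(|T|)$.

In a conflict, return $T'$ together with the weakened axioms constructed above. Otherwise return $T\cup T'$. This operator is 1-local and satisfies all the postulates. It keeps $B\sqsubseteq\bot$ when the exceptional TBox is revised by $\{a:A\}$, so it is non-trivial. ∎

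## 5 Related work

The closest earlier work is [1], whose Remark 1 gives one example of a structure-preserving revision that violates (G′4). Falakh, Rudolph and Sauerwald [8] characterize AGM revision in all Tarskian logics, both with and without syntax independence. Their theorems do not constrain how the sentences of the result relate to those of the old base.

Baader, Kriegel, Nuradiansyah and Peñaloza [4] repair ontologies by replacing axioms with weaker ones, which is 1-local in our sense. They exhibit a run of one of their algorithms that takes exponentially many steps in $\mathcal{EL}$. Troquard et al. [17] weaken axioms modulo a reference ontology, so their repairs need not be local. Hieke, Kriegel and Nuradiansyah [10] and Kriegel [13] construct repairs of $\mathcal{EL}$ TBoxes from consequences of the whole TBox. We know of no earlier size lower bound that applies to all non-trivial syntax-independent local operators.

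Several of our tools are established. Counters that force exponentially long paths are used in lower bounds for conservative extensions and uniform interpolation [9, 14]. In the case of uniform interpolation, every axiomatization of the target theory is large. Here the target has a fixed small axiomatization, and the counter is hidden inside consequences of a single violated axiom.

The first half of the proof of Theorem 4 is the known reduction of global to local modal consequence [12], obtained by Pratt's type elimination [16]. The modules of Definition 3 are a semantic variant of locality-based modules [6]. Lemma 2 is analogous to the invariance of exclusive components of propositional representations [5]. The trivial operator corresponds to full meet revision in the AGM theory [2, 7].

## 6 Conclusion

For TBoxes over an infinite vocabulary without the universal role, the possibility of strengthening (G4) to (G′4) changes between $\mathcal{EL}$ and $\mathcal{ELU}$. In $\mathcal{EL}$, deleting axioms achieves it non-trivially in polynomial time. In $\mathcal{ELU}$ and $\mathcal{ALC}$, relaxations achieve it only by discarding the old TBox in every conflict. Arbitrary local weakenings can avoid this only at doubly exponential cost, and in $\mathcal{ALC}$ that cost suffices.

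We have not proved a matching upper bound for $\mathcal{ELU}$. We have also not classified the operators over a fixed finite DL signature, where Remark 1 shows that the answer differs, or those for Horn logic with conjunctions of clauses as sentences.
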